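# Douglas-Rachford method for feasibility problems involving a sphere and a ball, or two spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Douglas-Rachford algorithm in a real Hilbert space when the first reflection is in a sphere. If the second set is a closed ball that meets the sphere but does not contain it, the algorithm converges from every starting point. It terminates from every starting point if and only if the two boundaries are neither tangent nor orthogonal. We then take for the second set another sphere, crossing the first. If its radius is at most a quarter of the first radius, every sequence that avoids the line of centres converges to a common point; in finite dimensions this covers almost every starting point. In contrast, for every ratio of the second radius to the first in $(1,3)$, there are crossing spheres for which an open set of starting points is attracted to cycles.

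**Keywords:** Douglas-Rachford algorithm, global convergence, finite termination, non-convex feasibility problem, Lyapunov function.

**Mathematics Subject Classification:** 90C26, 65K05

## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* looks for a common point of two sets by reflecting in each of them and averaging the result with the current point. It originates in work on the heat equation [8], and its convex theory goes back to Lions and Mercier [11]. It also solves many non-convex problems in practice [9, 10]. General non-convex results, such as that of Phan [13], are local, and global behaviour has been studied mainly for particular pairs of sets.

For a sphere and a line, Borwein and Sims [6] proved local convergence, and Aragón Artacho and Borwein [1] gave an explicit region of convergence. Benoist [4] obtained global convergence off the hyperplane of symmetry by constructing a Lyapunov function. Dao and Tam [7] adapted his approach to a hyperplane and a graph. Aragón Artacho, Borwein and Tam [2] treated a half-space and a general second set, which may be a sphere. Bauschke and Dao [3] proved finite termination for a hyperplane or half-space meeting the interior of a ball. In these results one of the two sets has a flat boundary.

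Closest to the present work is that of Srivastava and Pattanaik [14]. They study the unit circle and the unit disc centred at $(1,0)$, with starting points outside $\{(x,0): x\le-1\text{ or }x=0\}$. For pairs of circles, Luke and Martins [12] give a local analysis of the relaxed algorithm.

In this paper the first reflection is always in the unit sphere $A$, and we obtain three results.

- For any ball that meets $A$ and does not contain it, the DRA converges from every starting point. All sequences terminate exactly when the boundaries are neither tangent nor orthogonal (Theorem 4.1). This contains the result of [14] and removes its exceptional set.
- For a second sphere of radius $r\le1/4$ crossing $A$ at any angle, every sequence avoiding the line of centres converges to a solution (Theorem 4.2). We know of no earlier global convergence theorem for the DRA with two spheres.
- For each $r\in(1,3)$, the DRA fails on an open set of starting points for some crossing sphere of radius $r$ (Theorem 4.3). Attracting cycles were found earlier for an ellipse and a line [5].

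We do not claim that $1/4$ is optimal, and we leave the two-sphere problem open for $1/4<r\le1$ and $r\ge3$.

Section 2 fixes notation and Section 3 describes one step of the algorithm. Section 4 states the theorems and proves the convergence assertions. The appendix constructs the non-terminating sequences and the cycles.

## 2 Preliminaries and Notations

Let $X$ be a real Hilbert space of dimension at least two. Fix a unit vector $e$ and numbers $d,r>0$, and put $q=de$,
$$A=\{x:\|x\|=1\},\qquad B=\{x:\|x-q\|\le r\},\qquad \Sigma=\{x:\|x-q\|=r\}.$$
Other first spheres reduce to $A$ by translation and scaling. We call $\mathbb Re$ the *axis*.

The ball $B$ meets $A$ without containing it exactly when
$$|1-d|\le r<1+d. \tag{2.1}$$
We assume (2.1) throughout, so $e\in B$ and $-e\notin B$. If $r=|1-d|$, the spheres are *tangent* and $A\cap B=\{e\}$. Otherwise they *cross*, and the cosine of the angle between their outer normals at a common point is
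$$\kappa=\frac{1+r^2-d^2}{2r}\in(-1,1).$$
They are *orthogonal* if $\kappa=0$.

Let $D$ be $B$ or $\Sigma$, and let $P_A,P_D$ be the possibly multivalued nearest point maps. A *DR sequence* for $(A,D)$ is a sequence satisfying
$$u_n\in P_Ax_n,\qquad y_n=2u_n-x_n,\qquad b_n\in P_Dy_n,\qquad x_{n+1}=x_n-u_n+b_n .$$
The points $u_n$ are its *shadows*. If $x_n=0$, any unit vector $u_n$ is allowed. The sequence *terminates* if it is eventually constant.

## 3 Algorithm

For a single step we drop the index and mark the next step by a prime. Put
$$\rho=\|x\|,\quad \alpha=\rho-1,\quad \ell=1-\alpha,\quad s=\|y-q\|,\quad \xi=\langle x,e\rangle,\quad \Delta=x'-x=b-u.$$
Thus $x=\rho u$ and $y=\ell u$. Let $\theta\in[0,\pi]$ be the angle between $u$ and $e$, and write $C=\cos\theta$, $S=\sin\theta$ and $w=\|u-e\|^2=2-2C$. Then
$$s^2=(\ell-d)^2+\ell dw,\qquad \|u-q\|^2=(1-d)^2+dw. \tag{3.1}$$

Let $\beta=\max\{0,s-r\}$ if $D=B$, and $\beta=s-r$ if $D=\Sigma$. In the second case we shall only meet steps with $s>0$. With $t=r/(r+\beta)$ and $\gamma=1-t$, we have $y-b=\gamma(y-q)$, and hence
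$$x'=u-\gamma(y-q)=ku+he,\qquad k=t+\gamma\alpha=\frac{r+\alpha\beta}{r+\beta},\qquad h=\gamma d. \tag{3.2}$$
Moreover,
$$|\alpha'|\le\|x'-u\|=\|y-b\|=|\beta|,\qquad -\Delta=\alpha u+(y-b). \tag{3.3}$$
We also use the identity underlying the convex theory: for every $m\in X$,
$$\|x-m\|^2-\|x'-m\|^2=\|\Delta\|^2+2\langle u-m,x-u\rangle+2\langle b-m,y-b\rangle. \tag{3.4}$$
It follows by expansion and holds in each coordinate separately.

Call a step a *flip* if $k\le0$. Put $U=\|x-e\|^2=\alpha^2+\rho w$, $\alpha^-=\max\{0,-\alpha\}$ and $t_0=r/(r+2+d)$.

**Lemma 3.1.** *Let $D=B$.*

(a) *We have $U-U'\ge\|\Delta\|^2+\alpha w$, and every DR sequence is bounded.*

(b) *If $\alpha<0$, then $t\ge t_0$. Every flip has $\alpha^-\ge t_0$.*

(c) *If $k>0$, then $\theta'\le\theta$. If also $\theta<\pi$, then $x'$ is a nonzero point of the cone generated by $u$ and $e$, and $\rho'\sin(\theta-\theta')=hS$.*

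*Proof.* Take $m=e$ in (3.4). The last term is nonnegative because $e\in B$, which gives the inequality in (a). Thus $U'\le U$ if $\alpha\ge0$. If $\alpha<0$, then $|\alpha'|\le\beta\le2+d$. This proves boundedness and $t\ge t_0$. A flip requires $\gamma\alpha^-\ge t$, which completes (b). Part (c) follows from (3.2), since $h\ge0$. ∎

## 4 Main Results

**Theorem 4.1.** *Suppose that $B$ meets $A$ and does not contain it.*

(i) *Every DR sequence for $(A,B)$ converges in norm, and its shadows converge to a point of $A\cap B$. If $r>|1-d|$, the two limits coincide.*

(ii) *All DR sequences for $(A,B)$ terminate if and only if $r\ne|1-d|$ and $d^2\ne1+r^2$.*

The pair in [14] has $d=r=1$, so for that pair every DR sequence terminates at a solution.

**Theorem 4.2.** *Let $|1-d|<r\le1/4$. Every DR sequence for $(A,\Sigma)$ with no term on the axis converges to some $x^*\in A\cap\Sigma$, and*
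$$\|x_{n+1}-x^*\|\le(|\kappa|+o(1))\|x_n-x^*\|.$$
*If $\dim X<\infty$, the starting points whose sequence meets the axis form a Lebesgue null set.*

**Theorem 4.3.** *For every $r\in(1,3)$ there are $d\in(r-1,r+1)$ and a nonempty open set of starting points with the following property. Each DR sequence for $(A,\Sigma)$ starting in this set approaches a cycle of period at least two, and its shadows cluster only at $\pm e\notin\Sigma$.*

In Sections 4.1–4.3 we take $D=B$. Only a flip can increase $\theta$, so we first control the flips.

### 4.1 Flips when $d\ge1$

**Lemma 4.4.** *Let $d\ge1$ and $\mu=\min\{1,\rho\}C$. If $C>0$, then $\xi'>0$ and $\mu'\ge(1+t_0\alpha^-)\mu$. Consequently $\sum\alpha_n^-<\infty$ whenever some $C_n>0$, and every DR sequence has finitely many flips.*

*Proof.* By (3.2), $\xi'=tC+\gamma(d+\alpha C)\ge tC>0$. Hence $C'>0$ and $\mu'=\min\{C',\xi'\}$.

If $\alpha\ge0$, then $k>0$, so $C'\ge C$. Also $\xi'\ge tC+\gamma\ge C=\mu$.

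If $\alpha=-a<0$, then $\mu=(1-a)C$ and
$$\xi'-\mu=taC+\gamma(d-C)\ge t_0a\mu.$$
This suffices when $\rho'\le1$. When $\rho'>1$, we have $S'=|k|S/\rho'\le S$, so $\mu'=C'\ge C=\mu+aC$.

Summability follows because $\mu_n\le1$. A flip with $C\le0$ gives $\xi'=kC+h>0$. So if there is any flip, then some $C_n>0$, and Lemma 3.1(b) shows that there are only finitely many. ∎

### 4.2 Flips when $d<1$

Call a step *settled* if $u\in B$ and $k>0$.

**Lemma 4.5.** *The step following a settled step is settled.*

*Proof.* Lemma 3.1(c) and (3.1) give $u'\in B$. Since $u,u'\in B$, we have $\beta'\le|\alpha'|\le\beta\le|\alpha|$. If $\alpha\le0$, it follows that $|\alpha'\beta'|\le|\alpha|\beta<r$, so $k'>0$.

If $\alpha>0$, the projection inequality $\langle u-b,y-b\rangle\le0$ and (3.3) give $\langle u,y-b\rangle\le0$. Then $\rho'\ge\langle x',u\rangle\ge1$, and again $k'>0$. ∎

By (3.1) and (3.2), both $k$ and $F=U-U'$ are continuous functions of $(\alpha,w)\in[-1,\infty)\times[0,4]$.

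**Lemma 4.6.** *Let $\varepsilon=1-d>0$.*

(a) *If $r>\varepsilon$, then $F\ge0$ at every unsettled step, and $F>0$ at every flip.*

(b) *If $r=\varepsilon$, then $F\ge0$ at every step, and $F=0$ implies $w=0$ and $\alpha\le0$.*

*Proof.* If $\alpha>0$, the step is not a flip, and $F\ge0$ by Lemma 3.1(a). Equality would force $b=u=e$. This is impossible in (b), where $P_B((1-\alpha)e)\ne e$.

Now let $\alpha=-a\le0$. By (3.1), $s^2=(a+\varepsilon)^2+\ell dw\ge\|u-q\|^2$. Thus $s\ge r$ in all the cases to be considered, and $r=ts$. Expanding $U'=\|ku-(1-h)e\|^2$ gives
$$F=a^2-\gamma^2(a+\varepsilon)^2+\big(\rho-k(1-h)\big)w. \tag{4.1}$$
Using $r^2=t^2\big((a+\varepsilon)^2+\ell dw\big)$, we can rewrite this as
$$F=\big(\gamma(1+a\varepsilon)-a\big)w+\frac{\big(t(a+\varepsilon)-\varepsilon\big)^2+\gamma(r^2-\varepsilon^2)}{t}. \tag{4.2}$$

**Case 1.** $t(a+\varepsilon)\le\varepsilon$, or equivalently $\gamma(a+\varepsilon)\ge a$.

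Since $1+a\varepsilon\ge a+\varepsilon$, all terms in (4.2) are nonnegative. A flip has $\gamma>0$, so (a) holds in this case. If $r=\varepsilon$, then $t(a+\varepsilon)\le ts=\varepsilon$, with equality only for $w=0$. This proves (b).

**Case 2.** $t(a+\varepsilon)>\varepsilon$, or equivalently $\gamma(a+\varepsilon)<a$.

Freeze the coefficients in (4.1), and regard its right side as an affine function of $w$. It is positive at $0$. If $k\le0$, its slope is nonnegative because $h<1$, and so $F>0$.

It remains to consider $k>0$ and $u\notin B$. The affine function
$$v\mapsto t^2\big((\ell-d)^2+\ell dv\big)-\varepsilon^2-dv$$
is positive at $0$ and equals $r^2-\|u-q\|^2<0$ at $w$. It is therefore negative at $4$, which says that $t(\ell+d)<1+d$, or $k-h<\rho$. The right side of (4.1) at $4$ is then $(1+\rho)^2-(1+k-h)^2>0$. Hence it is positive on $[0,4]$. ∎

**Proposition 4.7.** *Unless $r=1-d$, every DR sequence has finitely many flips.*

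*Proof.* By Lemma 4.4 we may assume $d<1$. If there are infinitely many flips, no step is settled, by Lemma 4.5. Then $U_n$ is nonincreasing. At each flip it drops by at least the minimum of $F$ on the compact set $\{k\le0\}\subset[-1,0]\times[0,4]$. This minimum is positive, which contradicts $U_n\ge0$. ∎

### 4.3 Convergence for a sphere and a ball

**Lemma 4.8.** *Let $r>|1-d|$. A DR sequence without flips, with $u_N\in B$ for some $N$, terminates at a point of $A\cap B$.*

*Proof.* The argument parallels the half-space case [2, Lemmas 4.3 and 4.4]. All later shadows lie in $B$. If $\beta_n=0$ for some $n\ge N$, then $x_{n+1}=u_n\in A\cap B$ is fixed.

Otherwise $h_N>0$, so either $u_{N+1}=e$ or $\theta_{N+1}<\theta_N$. In both cases $\delta=r-\|u_{N+1}-q\|>0$. For all $n>N$ we then get $0<\beta_n\le|\alpha_n|-\delta\le\beta_{n-1}-\delta$, which is impossible. ∎

*Proof of Theorem 4.1(i).* First let $r=1-d$. By Lemma 4.6(b), $U_n$ converges, and every cluster point of $(\alpha_n,w_n)$ satisfies $w=0$, $\alpha\le0$ and $\alpha^2=\lim U_n$. Thus $u_n\to e$ and $x_n$ converges.

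In the other cases, discard finitely many terms so that there are no flips. We cannot have $u_n=-e$ for all $n$, since then $\xi_{n+1}-\xi_n\ge1+d-r>0$, contrary to boundedness. By Lemma 3.1(c), the shadows eventually stay in one half-plane bounded by the axis, and they converge to a point $\bar u$ with angle $\bar\theta<\pi$.

If $\bar\theta>0$, the same lemma gives $h_n\to0$. Hence $\beta_n\to0$, and $\alpha_n\to0$ by (3.3). So $x_n,y_n\to\bar u$ and $\bar u\in B$.

If $\bar\theta=0$ and $r>|1-d|$, then $\bar u=e$ is interior to $B$, and Lemma 4.8 applies.

Finally let $\bar\theta=0$ and $d=1+r$. Then $\sum\alpha_n^-<\infty$ by Lemma 4.4, and $U_{n+1}\le U_n+4\alpha_n^-$, so $U_n$ converges. Since $w_n\to0$ and $\alpha_n^-\to0$, the sequence $\alpha_n$ converges, and so does $x_n$. ∎

For the next proof, let $u^\perp$ be the unit tangent at $u$ in the direction of increasing $\theta$. Then (3.2) reads
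$$x'=\Big(1-\beta\,\frac{\ell-dC}{s}\Big)u-\beta\,\frac{dS}{s}\,u^\perp. \tag{4.3}$$

*Proof of sufficiency in Theorem 4.1(ii).* Let $r>|1-d|$ and $\kappa\neq0$, and suppose that a sequence does not terminate. By Proposition 4.7 and Lemma 4.8, $u_n\notin B$ for all large $n$. Therefore $x_n\to\bar u\in A\cap\Sigma$, and $\tau_n=\theta_n-\bar\theta>0$ for large $n$.

Put $\sigma=(d/r)\sin\bar\theta>0$. We have $\kappa=(1-d\cos\bar\theta)/r$ and $\sigma^2+\kappa^2=1$. Expanding (3.1) and (4.3) gives
$$s_n-r=\sigma\tau_n-\kappa\alpha_n+O(\tau_n^2+\alpha_n^2),$$
$$\alpha_{n+1}=-(\kappa+o(1))\beta_n,\qquad \tau_{n+1}=\tau_n-(\sigma+o(1))\beta_n.$$
As $\kappa\ne0$, it follows that $\beta_n=(1+o(1))(\sigma\tau_n+\kappa^2\beta_{n-1})>0$ for large $n$. The positive numbers $\lambda_n=\tau_n/\beta_{n-1}$ thus satisfy
$$\lambda_{n+1}=\frac{\lambda_n}{\sigma\lambda_n+\kappa^2}-\sigma+o(1)=\lambda_n-\sigma\,\frac{\lambda_n^2+\kappa^2}{\sigma\lambda_n+\kappa^2}+o(1).$$
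The last fraction has a positive infimum over $\lambda_n\ge0$. So $\lambda_n$ eventually becomes negative, a contradiction. ∎

Necessity is proved in Section 5.1.

### 4.4 An invariant region for two spheres

In this subsection and the next, $D=\Sigma$ and $|1-d|<r\le1/4$. Off the axis the step is single-valued, and by (3.2) it stays in the plane spanned by $e$ and $x$. In that plane write
$$e=(1,0),\quad x=(\xi,\eta),\quad u=(C,S),\quad b=(b_1,b_2),\quad \Delta=(\Delta_1,\Delta_2),$$
oriented so that $\eta>0$. Put $\nu=\beta/r>-1$, so that $y-b=\nu(b-q)$.

For $m\in\mathbb R$, let $Q_m(x)=(\xi-m)^2+\eta^2/2$. Apply (3.4) at $(m,0)$ to the first coordinate, and with weight $1/2$ to the second. Since $u\in A$ and $b\in\Sigma$, we obtain
$$Q_m(x)-Q_m(x')=\Delta_1^2+\tfrac12\Delta_2^2+\alpha\big[(C-m)^2+1-m^2\big]+\nu\big[(b_1-m)^2+r^2-(d-m)^2\big]. \tag{4.4}$$

Define
$$\Omega=\{x:\ \eta>0,\ Q_1(x)\le r^2,\ S\le4r/3\}.$$
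If $C>0$ and $S\le4r/3\le1/3$, then $C>0.94$ and
$$1-C=\frac{S^2}{1+C}\le\frac S{5.8}\le0.23r,\qquad \sqrt{Q_1(u)}\le\tfrac34S. \tag{4.5}$$
On $\Omega$ we have $\rho\ge\xi\ge1-r$ and $\rho^2\le1+2(\xi-1)-(\xi-1)^2+2r^2\le(1+r)^2$. Hence $|\ell-d|\le2r$, and (3.1) gives $s^2\le4r^2+\frac{25}{16}S^2/0.97<7r^2$. Thus
$$|\alpha|\le r\le\tfrac14,\qquad \nu\le\tfrac53,\qquad k>0\qquad\text{on }\Omega. \tag{4.6}$$

**Lemma 4.9.** *If $\eta>0$, $\xi\ge-1/2$ and $s<r$, then $x'\in\Omega$. Moreover, $x\in\Omega$ implies $x'\in\Omega$.*

*Proof.* If $s<r$, then $\ell C>d-r>1/2$. Were $\ell$ and $C$ negative, we would have $\xi=2C-\ell C<-1/2$. So both are positive. Then $|\alpha|\le\|y-e\|<2r$ and $|\beta|<r$, which give $k>0$ and $\eta'>0$.

The distance from $q$ to $\mathbb Ru$ is $dS\le s$, so $S\le4s/3$. Since $\sqrt{Q_1}$ is 1-Lipschitz, (3.3) and (4.5) yield
$$\sqrt{Q_1(x')}\le\tfrac34S+|\beta|\le s+(r-s)=r.$$
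To bound $S'$, write $x'=b+\alpha u$. If $\alpha\le0$, then $\eta'\le r$ and $\rho'\ge3/4$. If $\alpha>0$, then $b$, $u$ and hence $x'$ lie in the convex cone generated by $B$, so $S'\le r/d$. In both cases $S'\le4r/3$.

It remains to treat $x\in\Omega$ with $s\ge r$. This step is the same as for the ball, and $k>0$. So $\eta'>0$ and $S'\le S$. Since $\gamma=\nu/(1+\nu)$, (4.4) gives
$$Q_1(x)-Q_1(x')\ge\Delta_1^2+\nu(\Delta_1+C-1)^2+\alpha(1-C)^2\ge(\gamma+\alpha)(1-C)^2.$$
We are done unless $\alpha<0$ and $\gamma<1/4$. In that case $0<k\le t$ and $x'-e=\big(-k(1-C)+\gamma(d-\ell),\,kS\big)$, so
$$Q_1(x')\le r^2\big[(0.23t+2\gamma)^2+\tfrac89t^2\big].$$
The bracket is convex in $\gamma=1-t$, and it is below $0.96$ at $\gamma=0$ and at $\gamma=1/4$. ∎

### 4.5 Convergence for two spheres

Let $(c,z)$ be the common point of the two circles with $z>0$. Then $c=(1+d^2-r^2)/(2d)>0$ and
$$z^2=1-c^2=r^2-(d-c)^2\le1/16.$$
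Define
$$V(x)=(\xi-c)^2+\tfrac12\eta^2-z^2\ln\eta.$$
The idea of a Lyapunov function with a logarithmic singularity on the axis is Benoist's [4]. The function $V$ and the estimate below differ from his.

**Proposition 4.10.** *On $\Omega$, we have $V(x)-V(x')\ge z^2\|\Delta\|^2/500$.*

*Proof.* Put $E=V(x)-V(x')$ and $f=C-c$. We have
$$\frac{\eta'}{\eta}=\frac k\rho=\frac{1+\alpha\nu}{(1+\alpha)(1+\nu)}.$$
So (4.4) with $m=c$ gives
$$E=\Delta_1^2+\tfrac12\Delta_2^2+\alpha f^2+\nu(f+\Delta_1)^2-z^2L, \tag{4.7}$$
where, with $p=\alpha+\nu$ and $\chi=-\alpha\nu<1$,
$$L=\ln\frac{(1+\alpha)(1+\nu)}{1+\alpha\nu}-p=\ln\Big(1+\frac p{1-\chi}\Big)-p.$$
The inequalities $\ln(1+v)\le v$ and, for $p\ge0$, $\exp(p)-1\ge p\exp(p/2)$ give three facts:

- (L1) $L\le0$ if $\chi\le0$ or $p\le0$.
- (L2) $L\le-\chi-\ln(1-\chi)\le\chi^2/(2(1-\chi))$ if $\chi\ge0$.
- (L3) $L\le0$ if $\chi\ge0$ and $p\ge-2\ln(1-\chi)$.

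Next, $-2df=\|u-q\|^2-\|b-q\|^2$, so $2d|f|\le\|\Delta\|(r+\|u-q\|)$. Here $r/d\le1/3$, and (3.1) and (4.5) give $\|u-q\|^2/d^2\le\frac19+\frac{0.115}{0.75}$. Together with (3.3), this yields
$$|f|\le0.424\|\Delta\|,\qquad f^2\le0.18\|\Delta\|^2,\qquad \|\Delta\|\ge|\alpha|-|\nu|/4. \tag{4.8}$$

**Case 1.** $\nu\ge0$.

By (4.7) and (4.8), $E\ge0.455\|\Delta\|^2-z^2L$. If $\alpha\ge0$, then $L\le0$ by (L1).

If $\alpha<0$ and $\nu\ge3|\alpha|$, then $\chi\le\nu/4\le5/12$ and
$$p\ge2\nu/3\ge8\chi/3\ge-2\ln(1-\chi).$$
The last inequality holds at $\chi=0$ and $\chi=5/12$, and between them by convexity. So $L\le0$ by (L3).

If $\alpha<0$ and $\nu<3|\alpha|$, then $\|\Delta\|\ge|\alpha|/4$ and $\chi\le3\alpha^2\le3/16$. Now (L2) gives $L\le\frac9{26}\alpha^2$, so $z^2L\le\frac9{26}\|\Delta\|^2$.

Thus $E\ge0.1\|\Delta\|^2$ throughout Case 1.

In the remaining cases put $\omega=-\nu\in(0,1)$. Then
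$$E=(1-\omega)\Delta_1^2+\tfrac12\Delta_2^2-2\omega f\Delta_1-(\omega-\alpha)f^2-z^2L. \tag{4.9}$$

**Case 2.** $0<\omega\le0.4$.

By (4.8),
$$E\ge(0.5-0.8\cdot0.424-0.65\cdot0.18)\|\Delta\|^2-z^2L\ge0.043\|\Delta\|^2-z^2L.$$
By (L1), $L>0$ requires $\alpha>\omega$. Then $\|\Delta\|\ge3\alpha/4$ and $\chi\le\alpha^2\le1/16$. So (L2) gives $L\le\alpha^2/30$ and $z^2L\le\|\Delta\|^2/270$. Hence $E\ge0.03\|\Delta\|^2$.

**Case 3.** $0.4<\omega<1$.

Here $L\le0$ and $\|\Delta\|\le1/2$, and it suffices to prove $E\ge z^2/500$. Minimizing (4.9) over $\Delta_1$ gives
$$E\ge\tfrac12\Delta_2^2-Mf^2-z^2L,\qquad M=\frac\omega{1-\omega}-\alpha. \tag{4.10}$$
Note also that $f=(z^2-S^2)/(C+c)$ and $C+c>1.9$.

Suppose first that $S\ge z$. Then $f^2\le S^2/32$. We have $\Delta_2=(k-\rho)S=jS$, where $j=(\omega-\alpha)/(1-\omega)\ge1/4$. Since $\alpha\omega\le\frac23(\omega-\alpha)$, we also have $M\le5j/3$. Therefore
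$$E\ge jS^2\big(j/2-5/96\big)\ge z^2/60.$$

Suppose now that $S<z$. Then $0<f\le z^2/(2c)$, so $f\le0.52z^2$ and $f^2\le z^2/60$. Also $u\in B$, so $|\Delta_1|\le2r\le1/2$. Since
$$\frac{\partial L}{\partial\alpha}=\frac{\omega}{1-\alpha\omega}-\frac{\alpha}{1+\alpha}>0\qquad(|\alpha|\le1/4),$$
evaluation at $\alpha=1/4$ gives
$$-L\ge G(\omega):=\ln\frac{4-\omega}{5(1-\omega)}+\frac14-\omega.$$
The function $G$ increases on $[0.4,1)$, with $G(0.4)>0.032$, $G(0.6)>0.18$ and $G(0.8)>0.61$. Using (4.10) in the first two ranges below and (4.9) in the third, we get
$$\frac E{z^2}\ge\begin{cases}0.032-1.75/60,&0.4<\omega\le0.6,\\ 0.18-4.25/60,&0.6<\omega\le0.8,\\ 0.61-0.52-1.25/60,&0.8<\omega<1.\end{cases}$$
Each of these numbers exceeds $1/500$. ∎

*Proof of Theorem 4.2.* We have $\xi'=\xi-C+b_1$ and $b_1\ge d-r>1/2$. So $\xi'>\xi+1/2$ when $\xi<0$, and $\xi'>-1/2$ otherwise. Hence $\xi_n\ge-1/2$ for all large $n$.

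If $s_n\ge r$ for all large $n$, a tail of the sequence is a DR sequence for $(A,B)$. By Theorem 4.1(i), $x_n$ and $y_n$ converge to the same point of $A\cap B$. This point lies on $\Sigma$ because $s_n\ge r$.

Otherwise, by Lemma 4.9, the sequence enters $\Omega$ and stays there, once the plane is suitably oriented. The function $V$ is bounded below and has compact sublevel sets in $\{\eta>0\}$. By Proposition 4.10, $x_{n+1}-x_n\to0$, and by continuity every cluster point is a fixed point in $\{\eta>0\}$. At such a point $u=b=(c,z)$ and $\alpha u+\nu(u-q)=0$. The vectors $u$ and $u-q$ are linearly independent, so $\alpha=0$. Hence $x_n\to(c,z)$.

Let $T$ denote the planar map $x\mapsto x'$. Its derivative at the limit is $\frac12(\mathrm{Id}+R_2R_1)$, where $R_1,R_2$ are the linear reflections in the two tangent directions. This matrix has norm $|\kappa|$, which gives the rate.

Finally, $T$ is real analytic outside a finite subset of the axis, and its Jacobian determinant tends to $1$ at infinity. The determinant therefore vanishes only on a null set, so preimages of null sets under $T$ are null. The union of the iterated preimages of the axis is thus null in the plane. Rotational symmetry and Fubini's theorem give the assertion in any finite dimension. ∎

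## 5 Appendix

### 5.1 Sequences that do not terminate

We prove necessity in Theorem 4.1(ii).

**Case 1.** $r=|1-d|$.

Start at $x_0\in A\setminus\{e\}$ close to $e$. If $d<1$, Lemma 4.6(b) gives $|\alpha_n|\le\|x_0-e\|$. If $d>1$, Lemma 4.4 gives $\rho_n\ge\mu_n\ge C_0$. In either case $\alpha_n^-<t_0$ for all $n$, so there are no flips, and no $x_n$ lies on the axis. Termination would require $u_n=b_n\in A\cap B=\{e\}$, so it does not occur.

**Case 2.** $d^2=1+r^2$.

Work in a plane containing the axis. The angle $\bar\theta$ of a crossing point satisfies $d\cos\bar\theta=1$ and $d\sin\bar\theta=r$. For $\tau=\theta-\bar\theta>0$, define $\lambda$ by $\alpha=\lambda r\tau$. Uniformly for bounded $\lambda$, as $\tau\downarrow0$,
$$\ell-dC=r(1-\lambda)\tau+O(\tau^2),\qquad dS=r+\tau-\tfrac r2\tau^2+O(\tau^3).$$
Since $s^2=(\ell-dC)^2+(dS)^2$, we get $\beta=\tau-\frac r2\lambda(2-\lambda)\tau^2+O(\tau^3)$. Then (4.3) yields
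$$\tau'=\tfrac r2\lambda(2-\lambda)\tau^2+O(\tau^3),\qquad \alpha'=(\lambda-\tfrac12)\tau^2+O(\tau^3).$$
For $\lambda$ in a compact subset of $(0,2)$, it follows that
$$\lambda'=g(\lambda)+O(\tau),\qquad g(\lambda)=\frac{2\lambda-1}{r^2\lambda(2-\lambda)}.$$

We have $g(1/2)=0$, and we can choose $\lambda_+\in(1/2,2)$ with $g(\lambda_+)>\lambda_+$. For small $\bar\tau>0$, put
$$K=\{0<\tau\le\bar\tau,\ 1/2\le\lambda\le\lambda_+\}.$$
On $K$ we have $0<\tau'\le\tau/2$. Moreover, $\lambda'<1/2$ on the side $\lambda=1/2$, and $\lambda'>\lambda_+$ on the side $\lambda=\lambda_+$.

Consequently, the image of any path in $K$ joining these two sides contains a subpath in $K$ joining them. Repeating this gives nested compact parameter intervals of the original path. A point of their intersection has its whole orbit in $K$. Along that orbit $\tau_n$ decreases strictly, so it does not terminate. ∎

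### 5.2 Attracting cycles for two spheres

*Proof of Theorem 4.3.* For $x=\xi e$, the step for $(A,\Sigma)$ is
$$\xi'=\begin{cases}\xi+1+d-r,&-1<\xi<0,\\ \xi+d+r-1,&0<\xi<2-d,\\ \xi+d-r-1,&\xi>\max\{0,2-d\}.\end{cases} \tag{5.1}$$
Near each of these points the operator $T:x\mapsto x'$ is smooth on $X$. In the first range, (3.2) shows that $k=0$ exactly when
$$\varphi(\xi):=(1+\xi)(2+\xi+d-r)-r=0.$$
We choose $d$ so that a zero $\xi_0$ of $\varphi$ is periodic for (5.1).

**Case 1.** $1<r<2$.

Put $\delta=r-1$. Let $j\ge2$ be the largest integer with $g=(2+4\delta)/j>3\delta$; then $g\le9\delta/2$. Put $d=g-\delta$, so that $2\delta<d\le\min\{7\delta/2,r\}$. We have
$$\varphi(0)=d-2\delta>0,\qquad \varphi(-\delta)\le(1-\delta)(1+\tfrac32\delta)-1-\delta<0.$$
So $\varphi$ has a zero $\xi_0\in(-\delta,0)$.

Its image is $\xi_0+d-\delta>0$. Adding $(j-2)g$ gives $2-d+\delta+\xi_0$, which lies in $(2-d,2-d+\delta)$. Since $g=d+r-1>\delta$, the orbit reaches this point by exactly $j-2$ steps of the second kind. One step of the third kind then returns it to $\xi_0$.

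**Case 2.** $2\le r<3$.

Let $j\ge3$ be the least integer with $g=2/j<3-r$; then $3-r\le3g/2$. Put $d=r+1-g>2$. We have
$$\varphi(0)=3-g-r>0,\qquad \varphi(-g)=(1-g)(3-2g)-r\le3-3g-r<0.$$
So $\varphi$ has a zero $\xi_0\in(-g,0)$. The first step adds $(j-1)g$, and each of the next $j-1$ steps subtracts $g$.

In both cases $r-1<d<r+1$. All the inequalities locating the orbit are strict, so $\xi e$ has period $j$ for every $\xi$ near $\xi_0$. For $x=\xi e+v$ near $\xi_0e$, with $v\perp e$, smoothness and (3.2) give
$$T^jx=\big(\xi+O(\|v\|)\big)e+H(x)v.$$
Here $H(x)$ is the product of the $j$ factors $k/\rho$ along the orbit. It is continuous and vanishes at $\xi_0e$, so $|H|\le1/2$ on a neighbourhood of $\xi_0e$.

Start in a sufficiently small neighbourhood of $\xi_0e$. Under $T^j$ the components $v$ decrease geometrically, and the total change of $\xi$ is $O(\|v_0\|)$. The iterates of $T^j$ therefore stay where $|H|\le1/2$ and converge to a point of period $j$ on the axis. The shadows cluster only at $\pm e$, and neither point lies on $\Sigma$. ∎

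**Remark 5.1.** For example, $r=d=36/25$ gives $\xi_0=-1/5$ and the cycle $\{-e/5,\,4e/5\}$. With the ball of the same centre and radius in place of $\Sigma$, every DR sequence terminates at a solution, by Theorem 4.1.
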